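# Sharp Lower Bounds for Skewness in Dimension Reduction with Principal and Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

This article determines how much skewness must survive when a mixture of independent sources is reduced by principal component analysis, or by any linear rule based only on the covariance matrix. Suppose that $n$ sources are skewed and $c<n/2$ components are discarded. We find the least remaining skewness over all mixing matrices, up to absolute constants, for arbitrary source skewnesses. For equally skewed sources we find it exactly in two cases. The fraction retained is $(n-2c)/\sqrt{n(n-c)}$ when $c$ divides $n$. It is $\sqrt{2(n-2c)/(3n)}$ when $n$ is a multiple of 4 and $c/n$ is within a small absolute constant of $1/2$. The same inequalities show that every distribution on $N<2p$ points of $\mathbb R^p$ with nonsingular covariance matrix has a projection with skewness at least a constant times $\sqrt{2p-N}$. This order cannot be improved.

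## 1 Introduction

The PC-IC algorithm of Koch and Naito (2007) reduces data to $p$ dimensions by principal component analysis (PCA). It then uses independent component analysis (ICA) to find the direction of greatest skewness or kurtosis. The dimension is chosen by maximizing a bias-adjusted version of this index, and the authors recommend skewness on the basis of their simulations.

The method relies on the reduction step losing little of the nongaussian structure. Koch and Naito observe in their section 6.1.6 that principal component scores can be more gaussian than the data, but they do not quantify the loss. The method also relies on separating real skewness from skewness that is due only to the dimension. Their bounds for this bias concern gaussian data, with the dimension fixed and the sample size tending to infinity.

We ask for the best guarantees that hold without such restrictions. How much population skewness must remain after the reduction, whatever the mixing matrix? How much sample skewness must be present, whatever the data? Both questions ask how small a sum of cubes can be on a subspace of given dimension.

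It is classical that a sum of $n$ cubes of independent variables can vanish on a subspace only if the dimension is at most $n/2$. We determine the size of the minimum beyond this threshold. Theorem 1 gives its order for all dimensions and all coefficients. For equal coefficients, theorems 2 and 3 give its exact value in the two cases described above. To our knowledge, neither the order nor these values were previously known, apart from the case of a simplex. The bounds for samples are nontrivial when the dimension exceeds half the sample size, so they complement the bounds of Koch and Naito.

Our notation is as follows. For a random vector $X$ with mean $\mu$ and nonsingular covariance matrix $\Sigma$, the skewness of Malkovich and Afifi (1973) is
$$
\beta_3(X)=\max_{v\ne0}\frac{|E\{v^T(X-\mu)\}^3|}{(v^T\Sigma v)^{3/2}}.
$$
The sample skewness $\hat\beta_3$ of $N$ points is $\beta_3$ of their empirical distribution. If the sample covariance matrix has divisor $N-1$, all values of $\hat\beta_3$ are multiplied by $(1-1/N)^{3/2}$. The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is a vector of ones.

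Section 2 formulates the extremal problem, and section 3 states the results. Section 4 applies them to the PC-IC algorithm. Section 5 discusses earlier work, and section 6 concludes. The proofs are in appendix A.

## 2 Skewness on a Subspace

Let $\kappa_1,\dots,\kappa_n$ be nonzero real numbers. For a subspace $E\subset\mathbb R^n$ and an integer $c\ge 0$, define
$$
b(E,\kappa)=\max_{w\in E,\ |w|\le1}\Big|\sum_{j=1}^n\kappa_jw_j^3\Big|,
\qquad
B_c(\kappa)=\min_{\operatorname{codim}E\le c}b(E,\kappa).
$$
When $\kappa=\mathbf 1$, we write $b(E)$ and $B(n,c)$.

**2.1 Population Version.** Let $X=AV$, where $A$ is an invertible $d\times d$ matrix. The components of $V$ are independent and standardized, with finite third moments. The first $n$ have skewnesses $\kappa_1,\dots,\kappa_n$, and the others have skewness zero.

Fix a positive definite $\Sigma$ and a $p\times d$ matrix $H$ of rank $p$, which may depend on $\Sigma$. PCA is one choice of $H$. With $c=d-p$,
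$$
\min_{A:\ AA^T=\Sigma}\beta_3(HX)=B_c(\kappa).\tag{2.1}
$$
To see this, note that the standardized projections of $HX$ are the variables $w^TV$, where $w$ is a unit vector in the range of $A^TH^T$. Their skewness is $\sum_{j\le n}\kappa_jw_j^3$. Write $A=\Sigma^{1/2}O$ with $O$ orthogonal. As $O$ varies, this range runs over all subspaces of codimension $c$ in $\mathbb R^d$. Each of them meets $\mathbb R^n\times\{0\}$ in a subspace of codimension at most $c$ in $\mathbb R^n$, which gives one inequality. For the other, take $E\times\mathbb R^{d-n}$ with $E$ optimal, or a subspace of $\{0\}\times\mathbb R^{d-n}$ if $c>n$.

**2.2 Empirical Version.** Let $Z$ be a centered and sphered vector in $\mathbb R^p$ that takes the values $z_1,\dots,z_N$ with probabilities $\pi_j>0$. The vectors $(\sqrt{\pi_j}\,v^Tz_j)_{j\le N}$, $v\in\mathbb R^p$, form a subspace $E\subset\mathbb R^N$ of codimension $N-p$, and
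$$
\beta_3(Z)=b(E,\kappa),\qquad\kappa_j=\pi_j^{-1/2},\qquad\sum_j\kappa_j^{-2}=1.\tag{2.2}
$$
For a sample this becomes $\hat\beta_3=\sqrt N\,b(E)$. Every $p$-dimensional subspace orthogonal to $\mathbf 1$ arises from some sample.

## 3 Theoretical Results

**3.1 Arbitrary Skewnesses.** The first result gives the order of $B_c(\kappa)$, uniformly in all its arguments.

**Theorem 1.** *Let $|\kappa_1|\ge\dots\ge|\kappa_n|>0$. If $2c\ge n$, then $B_c(\kappa)=0$. If $2c<n$, then*
$$
C_0\,\Phi\le B_c(\kappa)\le3\sqrt2\,\Phi,
\qquad
\Phi^2=\max_{2c<k\le n}\frac{k-2c}{\kappa_1^{-2}+\dots+\kappa_k^{-2}},
$$
*where $C_0>0$ is an absolute constant.*

The next two inequalities have sharp constants.

**Theorem 2.** *If $E\subset\mathbb R^n$ has codimension $c<n/2$, then*
$$
b(E,\kappa)^2\sum_{j=1}^n\kappa_j^{-2}\ \ge\ \max\Big\{\frac{(n-2c)^2}{n-c},\ \frac12\Big\}.\tag{3.1}
$$
*For $\kappa=\mathbf 1$ and $c\ge1$, the equality*
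$$
b(E)=\frac{n-2c}{\sqrt{n(n-c)}}
$$
*holds if and only if the coordinates split into $c$ blocks of equal size and $E$ consists of the vectors with sum zero on every block. For each $n=2c+1\ge3$, the infimum of the left side of equation 3.1 over $E$ and $\kappa$ is $1/2$.*

**3.2 Equal Skewnesses near the Threshold.** The exact formula in theorem 2 tends to zero linearly as $c/n$ increases to $1/2$. The true minimum behaves like a square root there, and we can identify its constant.

**Theorem 3.** *Let $r=n-2c>0$.*

1. *We have $B(n,c)^2\ge r/(6n)$. If $r\le n/32$, then $B(n,c)^2\ge r/(2n)$.*
2. *There is an absolute constant $\varepsilon_0\in(0,1/4)$ such that $B(n,c)^2\ge2r/(3n)$ whenever $r\le\varepsilon_0n$.*
3. *If $n$ is a multiple of 4 and $r\le n/2$, there is a subspace $E$ of codimension $c$, orthogonal to $\mathbf 1$, with $b(E)^2=2r/(3n)$.*

*In particular, if $n$ is a multiple of 4 and $r\le\varepsilon_0n$, then*
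$$
B(n,c)=\sqrt{\frac{2(n-2c)}{3n}}.\tag{3.2}
$$

For other $n$, append at most three zero coordinates to a subspace from part 3. This gives
$$
B(n,c)^2\le\frac{2(r+3)}{3(n-3)}\qquad\text{if }n\ge2r+9,\tag{3.3}
$$
so equation 3.2 holds asymptotically when $r\to\infty$ with $r\le\varepsilon_0n$. Some restriction on $r/n$ is needed in part 2, because theorem 2 gives $B(n,c)^2=r/(2n)$ when $n=3c$.

## 4 Consequences for the PC-IC Algorithm

**4.1 The Reduction Step.** By equation 2.1, $B_c(\kappa)$ is the best guarantee for PCA that holds for all mixing matrices. No other linear reduction based on the covariance matrix has a better one. The guarantee does not depend on $\Sigma$, so it does not improve when the discarded components carry very little variance. Table 1 lists some values.

Table 1: Least Fraction of Skewness Retained for $n$ Equally Skewed Sources.

| $c/n$ | $1/10$ | $1/5$ | $1/4$ | $1/3$ | $\ge1/2$ |
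|---|---|---|---|---|---|
| $B(n,c)$ | 0.843 | 0.671 | 0.577 | 0.408 | 0 |

In their simulations, Koch and Naito regard $p=n$ as the correct dimension. This dimension is guaranteed to retain some skewness exactly when $n>2d/3$, which holds for two of the nine designs in their table 2. This is a worst-case statement and does not concern the particular mixing matrices they used.

**4.2 The Sample Skewness.** Equation 2.2 turns the theorems into bounds that need no model.

**Corollary 1.** *Let $N/2<p<N$. Every distribution on $N$ points of $\mathbb R^p$ with nonsingular covariance matrix satisfies*
$$
\beta_3\ge\max\Big\{C_0\sqrt{2p-N},\ \frac{2p-N}{\sqrt p},\ \frac1{\sqrt2}\Big\}.
$$
*For samples, $C_0$ can be replaced by $1/\sqrt6$. The least sample skewness is $(2p-N)/\sqrt p$ if $N-p$ divides $N$. It is $\sqrt{2(2p-N)/3}$ if $N$ is a multiple of 4 and $2p-N\le\varepsilon_0N$.*

The order $\sqrt{2p-N}$ is attained by samples throughout this range. This follows from the construction behind equation 3.3 when it applies, and from $\hat\beta_3\le\sqrt N$ otherwise.

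For a population with zero skewness and almost surely nonsingular sample covariance matrix, the corollary is also a lower bound on the bias of $\hat\beta_3$. As an illustration of its size, the Heroin Market data analyzed by Koch and Naito have $N=17$. Any 17 points have sample skewness above 2.02 if they span 12 dimensions, and above 2.93 if they span 14. The largest value possible for 17 points is 3.75 (Wilkins, 1944).

## 5 Related Approaches

The threshold itself is classical. It appears in the bound of $2p$ nodes for cubature formulas of degree three for centrally symmetric measures (see Möller, 1976), and in the bound on the dimension of a linear space inside a smooth hypersurface. These results exclude zero skewness but do not say how large the skewness must be.

Wilkins (1944) found the largest skewness of $N$ numbers, which gives the value for a single block in theorem 2. Virta, Nordhausen, and Oja (2016) study the projections of independent sources that maximize third and fourth cumulants, whereas we seek the least favorable subspace. Bickel, Kur, and Nadler (2018) show that high-dimensional gaussian samples have nongaussian projections. Tang, Han, and Zhang (2026) give bounds for estimating cumulant tensors in spectral norm. These last two works require a sampling model.

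Several ideas in our proofs come from elsewhere. The expression $\Phi$ has the form of the classical width formula for diagonal operators from $\ell_1$ to $\ell_2$ (see Pinkus, 1985, chapter VI), with $c$ replaced by $2c$. The Schur product argument in theorem 2 is of the kind used for the Krein conditions of association schemes, and its conclusion parallels the triangle bound of Goodman (1959). The use of a complex zero of a system of quadratic forms follows Otsuki (1953).

## 6 Conclusion

We have determined, up to absolute constants, the skewness that a covariance-based linear reduction is guaranteed to retain. For equally skewed sources, we have found exact values in two regimes. The same results give the order of the least skewness of a sample whose dimension exceeds half its size.

Our constants $C_0$ and $\varepsilon_0$ are very small, so theorem 2 and part 1 of theorem 3 are the bounds to use numerically. We have not determined $B(n,c)$ exactly for the remaining values of $n$ and $c$.

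Kurtosis behaves differently. If $n$ sources have the same excess kurtosis and the others are gaussian, at least the fraction $(1-c/n)^2$ is retained for every $c<n$. Indeed, a subspace of codimension $c$ contains a unit vector with $w_j^2\ge1-c/n$ for some $j$. For such sources, kurtosis can therefore survive a reduction that removes all skewness.

## Appendix A: Proofs of the Theoretical Results

Write $T(x,y,z)=\sum_kx_ky_kz_k$. For a subspace $E$, let $P$ be the orthogonal projection onto $E$, and put $u_i=Pe_i$ and $h_i=P_{ii}$. Then
$$
\sum_ih_i=\dim E,\qquad\sum_{j\ne i}P_{ij}^2=h_i(1-h_i),\qquad|x_i|\le\sqrt{h_i}\,|x|\quad(x\in E).
$$
We use three published results.

- A symmetric trilinear form $S$ on a real Euclidean space satisfies $|S(x,y,z)|\le|x||y||z|\max_{|w|\le1}|S(w,w,w)|$ (Banach, 1938).
- Numbers in $[0,1]$ with integer sum $t$ are the diagonal of a real orthogonal projection of rank $t$ (Horn, 1954).
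- The maximum of $\sum w_j^3$ over unit vectors in $\mathbb R^m$ with sum zero is $(m-2)/\sqrt{m(m-1)}$ (Wilkins, 1944).

The first lemma shows that, when $b(E)$ is small, a coordinate with $h_i$ near $1/2$ is nearly cancelled by one other coordinate.

**Lemma 1.** *Suppose that $b=b(E)\le1/8$.*

*(1) Every $h_i<9/16$, and each row of $P$ has at most one off-diagonal entry of modulus above $0.36$. If $h_i>0$, there is an index $j\ne i$, called a partner of $i$, with*
$$
-P_{ij}\ge\frac{h_i^2-b\sqrt{h_i}}{1-h_i}\ge3h_i-1-2b.\tag{A.1}
$$

*(2) For any $i\ne j$, put $\alpha=(u_i-u_j)/\sqrt2$, $\sigma=(u_i+u_j)/\sqrt2$, and $\eta=1-|\alpha|^2$. Then*
$$
h_i+h_j=1+|\sigma|^2-\eta,\qquad\eta=1-\frac{h_i+h_j}2+P_{ij},\qquad\sum_{k\ne i,j}\alpha_k^2\le\eta(1-\eta),
$$
$$
\sqrt2\,T(\alpha,\alpha,\sigma)\ge(1-\eta)^2|\sigma|^2-\tfrac{3\sqrt2}4\eta(1-\eta)|\sigma|,\tag{A.2}
$$
$$
(1-\eta)|\sigma|\le\sqrt2\,(b+3\eta/4).\tag{A.3}
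$$

**Proof of Lemma 1.** 1. Since $T(u_i,u_i,u_i)\le bh_i^{3/2}$,
$$
\sum_{j\ne i}P_{ij}^2(-P_{ij})\ge h_i^3-bh_i^{3/2}.
$$
The left side is at most $\{h_i(1-h_i)\}^{3/2}$. Hence $h_i^{3/2}-(1-h_i)^{3/2}\le1/8$, which forces $h_i<9/16$. The display also gives the first inequality in equation A.1. The second follows from $h^2/(1-h)\ge3h-1$ and $\sqrt{h_i}/(1-h_i)<2$. The assertion about rows follows from $2(0.36)^2>1/4$.

2. The two identities follow by expanding $|\alpha|^2$ and $|\sigma|^2$. With $\theta=\langle\alpha,\sigma\rangle$, we have
$$
\alpha_i,\alpha_j=\frac{\theta\pm(1-\eta)}{\sqrt2},\qquad\sigma_i,\sigma_j=\frac{|\sigma|^2\pm\theta}{\sqrt2}.
$$
Thus $\alpha_i^2+\alpha_j^2\ge(1-\eta)^2$, which bounds the remaining sum of squares. Also,
$$
\sqrt2(\alpha_i^2\sigma_i+\alpha_j^2\sigma_j)=\{(1-\eta)^2+\theta^2\}|\sigma|^2+2(1-\eta)\theta^2.
$$
Since $|\sigma_k|\le3|\sigma|/4$, equation A.2 follows. Comparing it with $T(\alpha,\alpha,\sigma)\le b(1-\eta)|\sigma|$ gives equation A.3. ∎

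**Lemma 2.** *If $P_1,P_2$ are orthogonal projections in $\mathbb R^m$ and $\xi>0$, then*
$$
\operatorname{rank}P_1+\operatorname{rank}P_2\le m+\xi m+\xi^{-1}\sum_{j,k}(P_1)_{jk}^2(P_2)_{jk}.
$$

**Proof of Lemma 2.** Let $G$ have entries $(P_1)_{jk}^2$. It is positive semidefinite, with nonnegative entries and row sums $g_k=(P_1)_{kk}$. Put $\Lambda=\operatorname{diag}(g_k+\xi)$ and $\tilde G=\Lambda^{-1/2}G\Lambda^{-1/2}$. Then $0\preceq\tilde G\preceq I$, and
$$
\operatorname{tr}\tilde G=\sum_k\frac{g_k^2}{g_k+\xi}\ge\operatorname{rank}P_1-\xi m.
$$
Write $P_2=YY^T$ with $Y^TY=I$, and let $R$ project onto the range of $\Lambda^{1/2}Y$. We have $\operatorname{tr}\{\tilde G(I-R)\}\le m-\operatorname{rank}P_2$ and
$$
\operatorname{tr}(\tilde GR)=\operatorname{tr}\{Y^TGY(Y^T\Lambda Y)^{-1}\}\le\xi^{-1}\operatorname{tr}(GP_2).
$$
Adding these two bounds proves the lemma. ∎

**Proof of Theorem 1: Upper Bound.** Group the coordinates as $\{1,2\},\{3,4\},\dots$, with a final singleton if $n$ is odd. In the plane of the $l$th pair, the cubic vanishes on a line. The direct sum of these lines has dimension $\lfloor n/2\rfloor$, which settles the case $2c\ge n$.

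Let $y_l$ be the coordinate orthogonal to that line, or the coordinate itself for a singleton. If $w^{(l)}$ is the part of $w$ in group $l$, the mean value theorem gives
$$
\Big|\sum_j\kappa_jw_j^3\Big|\le\sum_l3|\kappa_{2l-1}y_l|\,|w^{(l)}|^2.\tag{A.4}
$$

Suppose that $2c<n$. Put $t=\lceil n/2\rceil-c$ and $g_j=\min(1,\Phi^2/\kappa_j^2)$. The $g_j$ are nondecreasing, and the definition of $\Phi$ gives $\sum_j(1-g_j)\le2c$. For either parity of $n$, it follows that $\sum_lg_{2l-1}\ge t-1/2$. Consequently,
$$
\sum_l\min(1,2g_{2l-1})\ge t.
$$
Indeed, if only $t'<t$ of these terms equal 1, the others sum to at least $2(t-t')-1\ge t-t'$.

By Horn's theorem, there is a $t$-dimensional space of vectors $y$ on which $y_l^2\le2g_{2l-1}|y|^2$ for all $l$. Requiring $y$ to lie in this space imposes $c$ linear conditions on $w$. Equation A.4 then gives $b(E,\kappa)\le3\sqrt2\,\Phi$. ∎

**Proof of Theorem 1: Lower Bound.** Let $q=\dim E$ and $M=\sum_j\kappa_j^{-2}$. We prove that, for an absolute constant $C$,
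$$
b(E,\kappa)\le1\quad\Longrightarrow\quad2q-n\le CM.\tag{A.5}
$$
Rescaling $\kappa$ then gives $2q-n\le CM\,b(E,\kappa)^2$. Applying this to $E\cap(\mathbb R^k\times\{0\})$ for each $k>2c$ proves the theorem.

Change coordinates to $x_j=\kappa_j^{1/3}w_j$, keeping the name $E$ for the subspace. Put $a_j=|\kappa_j|^{-2/3}$ and $\|x\|^2=\sum a_jx_j^2$. Then $M=\sum a_j^3$, and $|T(x,y,z)|\le\|x\|\|y\|\|z\|$ on $E$.

Set $K=51$ and $a_0=10^{-9}$. At most $M/a_0^3$ indices have $a_j>a_0$. Imposing $x_j=0$ and deleting the coordinate lowers $2q-n$ by at most 1 for each of them. We may therefore assume that every $a_j\le a_0$.

*Step 1: A pairing procedure.* We remove cancelling pairs of coordinates one at a time. At each stage we have a subspace $F\subset E$, a collection of disjoint pairs, the set $J$ of unpaired indices, and a linear map $\rho:F\to\mathbb R^n$. We require $\rho_k=0$ for $k\in J$. For each pair $\{i,j\}$, we require $x_i=x_j$ and $\rho_i=\rho_j$ on $F$, and we write $a_i^*=a_j^*=a_i+a_j$. The following conditions will hold for all $x\in F$ and all paired $k$:

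- (I1) $|\rho_k(x)|\le Ka_k^*\|x\|$.
- (I2) $x_k=\rho_k(x)+\sum_{j\in J}g_{kj}x_j$, where $\sum_j|g_{kj}|\le(a_k^*)^2$ and both members of a pair have the same coefficients.
- (I3) $\|\rho(x)\|\le\|x\|/K$.

Initially $F=E$ and there are no pairs.

Put $\tilde x=x-\rho(x)$ and $\tilde F=\{\tilde x:x\in F\}$. By I3, $\|x\|\le2\|\tilde x\|$, so $\dim\tilde F=\dim F$. Let $\|z\|_*^2=\sum_{k\notin J}a_kz_k^2$. For $x,y\in F$,
$$
T(x,x,y)-T(\tilde x,\tilde x,\tilde y)=\sum_{k\notin J}\big[\rho_k(x)\{2\tilde x_k+\rho_k(x)\}y_k+\tilde x_k^2\rho_k(y)\big].
$$
If $z$ is constant on pairs, then $\sum_{k\notin J}a_k^*z_k^2=2\|z\|_*^2$. Thus I1, I3, and the Cauchy–Schwarz inequality bound the right side in modulus by
$$
\big(2\|x\|^2+4K\|x\|\|\tilde x\|_*+2K\|\tilde x\|_*^2\big)\|y\|.
$$
It follows that
$$
|T(\tilde x,\tilde x,\tilde y)|\le\big(12\|\tilde x\|^2+10K\|\tilde x\|\|\tilde x\|_*\big)\|y\|.\tag{A.6}
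$$
In particular, $b(\tilde F)\le2(12+10K)a_0^{3/2}<1/100$.

From now on, $P$ and $h_i$ refer to $\tilde F$. By I2, $h_k\le(a_k^*)^4$ for paired $k$. We stop if $\sum_{j\in J}h_j\le|J|/2$.

*Step 2: Finding the next pair.* Suppose that we have not stopped. Every $i$ with $h_i>1/2$ has a partner $j$ with $-P_{ij}>0.48$. Both indices lie in $J$, since $h_i,h_j\ge P_{ij}^2$. Distinct indices have distinct partners by lemma 1. If all such pairs had $h_i+h_j\le1$, the stopping condition would hold. So one of them has $h_i+h_j>1$.

For this pair, take $\alpha,\sigma,\eta$ as in lemma 1, and put $a^*=a_i+a_j$. Then $\eta<|\sigma|^2$ and $\eta<0.02$, so equation A.2 gives $\sqrt2\,T(\alpha,\alpha,\sigma)\ge|\sigma|^2/2$. Also $\|\alpha\|^2\le a^*+\eta$. Equation A.6 now yields
$$
\sqrt\eta<|\sigma|\le4\sqrt2(12+10K)\sqrt{a_0}\,\|\alpha\|^2\le\frac{a^*+\eta}4.
$$
Hence $\eta\le(a^*)^2/9$. Therefore $\|\alpha\|^2\le2a^*$ and $\|\alpha\|_*\le a^*$. Since also $10K\|\alpha\|\le10K\sqrt{a_0}\le1$, a second application of equation A.6 gives
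$$
|\varphi(y)|\le25a^*\|y\|\quad(y\in F),\qquad\text{where }\varphi(y)=T(\alpha,\alpha,\tilde y).
$$

*Step 3: Updating.* Restrict $F$ by the condition $y_i=y_j$. Substituting I2 into $\varphi(y)=\sum_k\alpha_k^2\tilde y_k$ gives
$$
\varphi(y)=fy_i+\sum_{k\in J\setminus\{i,j\}}f_ky_k,\qquad f\ge1-3\eta\ge\tfrac12,\qquad\sum_k|f_k|\le\eta.
$$
Add the pair $\{i,j\}$, and set $\rho_i=\rho_j=\varphi/f$. This linear form has norm at most $50a^*\le1$. Condition I2 holds for the new pair, with coefficient sum at most $2\eta\le(a^*)^2$.

Substitute the new expression for $y_i=y_j$ into I2 for every previously paired $k$. This adds $(g_{ki}+g_{kj})\rho_i$ to $\rho_k$. It lowers the sum of the absolute coefficients by at least $(|g_{ki}|+|g_{kj}|)/2$. Over the entire procedure, the norms of the initial value of $\rho_k$ and of all its increments therefore sum to at most
$$
50a_k^*+2(a_k^*)^2\le Ka_k^*.\tag{A.7}
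$$
Thus I1 and I2 are preserved.

To restore I3, diagonalize the quadratic form $\|\rho(x)\|^2$ on $F$ relative to $\|x\|^2$. Remove the eigendirections whose eigenvalues exceed $K^{-2}$.

*Step 4: Counting dimensions.* The trace of this quadratic form is $\sum_ka_k\|\rho_k\|^2$, where $\|\rho_k\|$ is the dual norm on $F$. Restricting $F$ cannot increase it. By equation A.7, its total increase during the procedure is at most
$$
2K^2\sum_{\text{pairs}}(a_i+a_j)^3\le8K^2M.
$$
Each removed eigendirection lowers the trace by more than $K^{-2}$. Hence at most $8K^4M$ eigendirections are removed in all.

The procedure stops because $J$ shrinks. If there are then $L$ pairs,
$$
q-L-8K^4M\le\dim F\le\frac{|J|}2+\sum_{k\notin J}(a_k^*)^4\le\frac n2-L+8M.
$$
This proves equation A.5. ∎

**Proof of Theorem 2.** Write $b=b(E,\kappa)$, $q=n-c$, and $M=\sum\kappa_j^{-2}$.

*The first bound.* Let $P$ project onto the image of $E$ under $x_j=\kappa_j^{1/3}w_j$. On this image, Hölder's inequality gives
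$$
\sum_jx_j^3\le b\Big(\sum_j|\kappa_j|^{-2/3}x_j^2\Big)^{3/2}\le b|x|\sum_j|\kappa_j|^{-1}x_j^2.
$$
Take $x=Pe_i$ and sum over $i$. Two applications of the Cauchy–Schwarz inequality, followed by $2h_ih_j\le h_i^2+h_j^2$, give
$$
\sum_{i,j}P_{ij}^3\le b\sum_j|\kappa_j|^{-1}\sum_i\sqrt{h_i}P_{ij}^2
\le b\Big(M\sum_{i,j}h_ih_jP_{ij}^2\Big)^{1/2}
\le b\Big(M\sum_ih_i^3\Big)^{1/2}.
$$
Put $Q=I-P$. By the Schur product theorem,
$$
0\le\sum_{i,j}P_{ij}Q_{ij}^2=q-2\sum_ih_i^2+\sum_{i,j}P_{ij}^3.\tag{A.8}
$$
Let $\gamma=q/n>1/2$ and $v=n^{-1}\sum(h_i-\gamma)^2$. Since $h_i\le1$, we have $n^{-1}\sum h_i^3\le\gamma^3+(1+2\gamma)v$. Therefore,
$$
b^2M\ge n\,\frac{\{\gamma(2\gamma-1)+2v\}^2}{\gamma^3+(1+2\gamma)v}\ge n\,\frac{(2\gamma-1)^2}{\gamma}=\frac{(n-2c)^2}{n-c}.
$$
The second inequality holds because
$$
\{\gamma(2\gamma-1)+2v\}^2-\frac{(2\gamma-1)^2}\gamma\{\gamma^3+(1+2\gamma)v\}=\frac{2\gamma-1}\gamma\,v+4v^2.
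$$

*Equality.* Let $\kappa=\mathbf 1$ and $c\ge1$. Equality forces $v=0$, so that $Q_{ii}=c/n$. It also forces the sum in equation A.8 to vanish. That sum equals $\sum_{i,j}Q_{ij}^2(c/n-Q_{ij})$, and $|Q_{ij}|\le c/n$. Hence each $Q_{ij}$ is $0$ or $c/n$.

The latter value occurs exactly when $Qe_i=Qe_j$, which is an equivalence relation. Since $Q^2=Q$, each class has size $n/c$, and $E$ has the stated form. Conversely, the maximum on a direct sum of blocks is the maximum on one block. Wilkins's formula with $m=n/c$ then gives equality.

*The second bound.* Let $E_{\mathbb C}$ be the complexification of $E$. For $z\in E_{\mathbb C}$, the condition $(\kappa_jz_j^2)_j\in E_{\mathbb C}$ consists of $c$ homogeneous equations in $q>c$ complex unknowns. It therefore has a solution $z=x+\mathrm iy$ with $|z|=1$.

The vectors $(\kappa_j(x_j^2-y_j^2))_j$ and $(2\kappa_jx_jy_j)_j$ lie in $E$. Testing against unit vectors of $E$ and using Banach's theorem shows that each has norm at most $b$. Hence
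$$
1=\Big(\sum_j|z_j|^2\Big)^2\le M\sum_j\kappa_j^2|z_j|^4\le2Mb^2.
$$

For sharpness when $n=2c+1$, impose zero sums on one block of size three and on $c-1$ pairs. Take $\kappa_j=1$ on the triple and a common value tending to infinity on the pairs. Then $b^2=1/6$ and $M\to3$. ∎

**Proof of Theorem 3, Part 1.** Let $E$ have codimension $c$, and suppose first that $b=b(E)\le1/8$. Call $i$ high if $h_i>1/2+b^2$, and let $j$ be a partner of a high index $i$.

The middle expression in equation A.1 increases with $h_i$ for $h_i\ge1/2$. At $h=1/2+b^2$,
$$
h^2-b\sqrt h-0.36(1-h)\ge0.07-0.72b+1.36b^2>0.
$$
Thus $-P_{ij}>0.36$, and distinct high indices have distinct partners.

Suppose that $h_i+h_j>1+2b^2$. Then $\eta<0.14$, and
$$
2(b+3\eta/4)^2-2b^2(1-\eta)^2\le\eta\,(3b+9\eta/8+4b^2)\le\eta(1-\eta)^2.
$$
Equation A.3 now gives $|\sigma|^2-\eta\le2b^2$, a contradiction. So $h_i+h_j\le1+2b^2$, and $j$ is not high. Summing over all indices gives $n-c\le n(1/2+b^2)$, that is, $b^2\ge r/(2n)$.

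If instead $b>1/8$, then $b^2\ge r/(2n)$ for $r\le n/32$, and $b^2\ge r/(6n)$ for $r\le n/11$. For $r>n/11$, theorem 2 gives $b^2\ge2r^2/\{n(n+r)\}\ge r/(6n)$. ∎

**Proof of Theorem 3, Part 2.** Let $E$ have codimension $c$. Put $t=r/2$ and $b=b(E)$, which is positive by theorem 2. We show that $t\le3nb^2/4$ whenever $b\le b_0$, for an absolute constant $b_0\le1/8$. The assertion then holds with $\varepsilon_0=3b_0^2/2$.

We first fix a sufficiently small $\delta>0$, and then take $b_0\le\delta/28$ sufficiently small in terms of $\delta$. All constants in $O(\cdot)$ are absolute and independent of $\delta$.

We regard $T$ as a tensor on $E$. The spectral norm of a tensor is its largest value on three unit vectors. Its nuclear norm is the infimum of $\sum|x||y||z|$ over representations $\sum x\otimes y\otimes z$. The inner product of two tensors is at most the spectral norm of one times the nuclear norm of the other.

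*Step 1: Close pairs.* Call $\{i,j\}$ close if its $\eta$ in lemma 1 is at most $\delta$. Then $-P_{ij}>7/16-\delta>0.36$, so the close pairs are disjoint. Number them $l=1,\dots,L$, and write $\alpha_l,\sigma_l,\eta_l$ for their associated vectors and numbers. Let $J$ be the set of the other $m=n-2L$ indices.

If $h_i>1/2-\delta/7$, its partner satisfies $1-\eta\ge-2P_{ij}\ge1-\delta$, by equation A.1. Thus $h_k\le1/2-\delta/7$ for $k\in J$. Define
$$
D=\sum_l\eta_l+\frac{\delta m}7,\qquad\text{so that }m\le7D/\delta.
$$
Summing the $h_i$ gives
$$
\sum_l|\sigma_l|^2\ge t+D.\tag{A.9}
$$
The term $D$ will absorb all subsequent errors.

The vectors $\alpha_l$, $\sigma_l$, and $u_k$ for $k\in J$ are the projections onto $E$ of an orthonormal basis, so they satisfy Parseval's identity on $E$. Moreover,
$$
T=\frac1{\sqrt2}\sum_l\big(\sigma_l^{\otimes3}+\alpha_l\otimes\alpha_l\otimes\sigma_l+\alpha_l\otimes\sigma_l\otimes\alpha_l+\sigma_l\otimes\alpha_l\otimes\alpha_l\big)+\sum_{k\in J}u_k^{\otimes3}.\tag{A.10}
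$$

*Step 2: Decomposing the tensor.* Define $\tau_l=\sqrt2\,T(\alpha_l,\alpha_l,\cdot)\in E$. By Banach's theorem and lemma 1,
$$
|\tau_l|\le\sqrt2\,b,\qquad|\sigma_l|\le\sqrt2\,b+O(\eta_l),\qquad\langle\tau_l,\sigma_l\rangle\ge|\sigma_l|^2-O(\delta\eta_l).\tag{A.11}
$$
For $x\in E$, we also have
$$
\sum_l\langle\tau_l,x\rangle^2\le2\sum_l\sum_{k=1}^n\langle\alpha_l,u_k\rangle^2x_k^2\le2|x|^2.\tag{A.12}
$$

Let $F$ be the orthogonal complement in $E$ of all the $\alpha_l$, and let a bar denote projection onto $F$. Equation A.10 gives
$$
\bar\tau_l=\sum_{l'}\big(\langle\alpha_l,\alpha_{l'}\rangle^2+\langle\alpha_l,\sigma_{l'}\rangle^2\big)\bar\sigma_{l'}+\sqrt2\sum_{k\in J}\langle\alpha_l,u_k\rangle^2\bar u_k.
$$
Here $\langle\alpha_l,\alpha_l\rangle^2=(1-\eta_l)^2$, and the other squared inner products sum to $\eta_l(1-\eta_l)$. In matrix notation, therefore, $\bar\sigma=\bar\tau+\Gamma\bar\sigma+\Gamma'\bar u$, where the absolute entries in row $l$ of $(\Gamma,\Gamma')$ sum to at most $4\eta_l$. Expanding $(I-\Gamma)^{-1}$ as a geometric series yields
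$$
\bar\sigma_l=\bar\tau_l+\omega_l+\nu_l,\qquad|\omega_l|=O(b\eta_l),\qquad\nu_l=\sum_{k\in J}g_{lk}\bar u_k,\qquad\sum_k|g_{lk}|=O(\eta_l).\tag{A.13}
$$
In particular, the projections of $\sigma_l$ and $\tau_l$ onto any subspace of $F$ have squared norms that differ by $O(\delta\eta_l)$.

On $F\times F\times E$, we can now write
$$
T=\Theta/\sqrt2+\Psi+R,\tag{A.14}
$$
where
$$
\Theta=\sum_l\bar\tau_l\otimes\bar\tau_l\otimes\sigma_l,\qquad
\Psi=\sum_{k\in J}\bar u_k\otimes\bar u_k\otimes u_k+\frac1{\sqrt2}\sum_l\nu_l\otimes\nu_l\otimes\sigma_l.
$$
The remainder $R$ has nuclear norm $O(\sum_lb\eta_l|\sigma_l|)=O(\delta bD)$. By equations A.11 and A.12 and Parseval's identity, $\Theta$ has spectral norm at most $2b$.

*Step 3: The unpaired coordinates.* Let $U:F\to\mathbb R^J$ be restriction to the coordinates in $J$. For $s>0$, let $n_U(s)$ count the singular values of $U$ that are at least $s$.

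Define $\lambda_0=1$ and $\lambda_{i+1}=\delta^5\lambda_i^2$. One of the first $\lceil\delta^{-2}\rceil$ intervals $[\lambda_{i+1},\lambda_i)$ contains at most $\delta^2m=O(\delta D)$ singular values. Call it $[\lambda',\lambda)$, and put
$$
\mu=\frac{b}{\delta^3\lambda^2}.
$$
We choose $b_0$ so small that $\mu<\lambda'$ for every possible choice of the interval.

Let $P_1$ and $P_2$ project onto the spans of the left singular vectors with singular values at least $\lambda$ and at least $\mu$, respectively. With $U^+$ the pseudoinverse, set
$$
\mathcal X=\sum_{k\in J}(U^+P_1e_k)\otimes(U^+P_1e_k)\otimes(U^+P_2e_k).
$$
Its spectral norm is at most $1/(\lambda^2\mu)=\delta^3/b$, and its nuclear norm is at most $m\delta^3/b$. Equation A.14 therefore gives $\langle\Psi,\mathcal X\rangle=O(\delta^2D)$. On the other hand, writing $g_l=(g_{lk})_{k\in J}$,
$$
\langle\Psi,\mathcal X\rangle=\sum_{j,k}(P_1)_{jk}^2(P_2)_{jk}+\frac1{\sqrt2}\sum_{l,k}(P_1g_l)_k^2\,\langle\sigma_l,U^+P_2e_k\rangle.
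$$
By equation A.13, the last inner product is $O(b/\mu+\eta_l)=O(\delta)$. Thus the second sum is $O(\delta\sum_l\eta_l^2)=O(\delta^2D)$, and the first sum is also $O(\delta^2D)$. Lemma 2 with $\xi=\delta^{3/2}$ gives
$$
n_U(\lambda)+n_U(\mu)\le m+O(\sqrt\delta D).
$$

Let $E_0\subset F$ be spanned by the right singular vectors with singular values below $\lambda'$, including the kernel. Let $W\subset E_0$ correspond to singular values in $[\mu,\lambda')$. Since $\dim F\ge t+m/2$,
$$
\dim E_0\ge t+\frac m2-n_U(\lambda)-O(\delta D),\qquad\dim W\le m-2n_U(\lambda)+O(\sqrt\delta D).
$$

Write $\tau_l'$ and $\tau_l^W$ for the projections of $\tau_l$ onto $E_0$ and $W$, and put $s_l=|\tau_l'|^2$. The projections onto $E_0$ of the $u_k$, $k\in J$, have total squared norm at most $m(\lambda')^2=O(\delta D)$. Taking traces in Parseval's identity on $E_0$ and on $W$, we obtain
$$
\sum_ls_l\ge t+\tfrac12\dim W-O(\sqrt\delta D),\qquad\sum_l|\tau_l^W|^2\le\dim W+O(\delta D).\tag{A.15}
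$$

*Step 4: A positivity estimate.* The tensor
$$
\Delta=\sum_l(\tau_l'\otimes\tau_l'-\tau_l^W\otimes\tau_l^W)\otimes\sigma_l
$$
is the orthogonal projection of $\Theta$ onto $\{(E_0\otimes E_0)\ominus(W\otimes W)\}\otimes E$. Hence $\langle\Theta,\Delta\rangle\ge0$. It is a difference of two restrictions of $\Theta$, so its spectral norm is at most $4b$.

The components of $\bar u_k=U^Te_k$ in $W$ and in $E_0\ominus W$ have norms at most $\lambda'$ and $\mu$, respectively. The same bounds, multiplied by $O(\eta_l)$, hold for $\nu_l$. Thus the corresponding projection of $\Psi$ has nuclear norm $O\{\lambda'\mu(m+D)\}=O(\delta bD)$.

It follows from equation A.14 that $\langle T,\Delta\rangle\ge-O(\delta b^2D)$. By equations A.11 and A.15,
$$
\begin{aligned}
\sum_lT(\tau_l',\tau_l',\sigma_l)&\ge-b\sum_l|\tau_l^W|^2|\sigma_l|-O(\delta b^2D)\\
&\ge-\sqrt2\,b^2\dim W-O(\delta b^2D).
\end{aligned}\tag{A.16}
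$$

*Step 5: Testing each pair.* We have $s_l\le|\sigma_l|^2+O(\delta\eta_l)$ and $|\sigma_l|^2\le2b^2+O(\delta\eta_l)$. So there is $s_l'\in[0,2b^2]$ with
$$
s_l+s_l'=|\sigma_l|^2+O(\delta\eta_l).
$$

Suppose that $s_l>0$, and put $y=\tau_l'/|\tau_l'|$. Since $y\perp\alpha_l$, both vectors $x_\pm=\pm\sqrt{2/3}\,\alpha_l+y/\sqrt3$ have norm at most 1. Averaging the two inequalities $|T(x_\pm,x_\pm,\cdot)|^2\le b^2$ gives
$$
\Big|\frac{\sqrt2}3\tau_l+\frac13T(y,y,\cdot)\Big|^2+\frac89|T(\alpha_l,y,\cdot)|^2\le b^2.
$$
For the second term, use $|T(\alpha_l,y,\cdot)|^2\ge T(\alpha_l,y,\alpha_l)^2=s_l/2$. For the first, use $|v|^2\ge2\langle v,z\rangle-|z|^2$ with $z=\sqrt2\,\sigma_l/3$, and then equation A.11. Writing $s_0=3b^2/2$, we find
$$
s_l+\frac{s_l'}3+\frac{\sqrt2}3T(y,y,\sigma_l)\le s_0+O(\delta\eta_l).
$$
Multiply by $\zeta=s_l/s_0\le4/3$ to obtain
$$
\zeta(s_l-s_0)+\frac{\zeta s_l'}3\le-\frac{\sqrt2}{3s_0}T(\tau_l',\tau_l',\sigma_l)+O(\delta\eta_l).
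$$
This also holds when $s_l=0$. Since $s_0\ge3s_l'/4$, the left side is at least
$$
s_l-s_0+s_l'\Big\{\frac34(\zeta-1)^2+\frac\zeta3\Big\}\ge s_l-s_0+\frac{s_l'}9.
$$
Summing over $l$ and applying equation A.16 gives
$$
\frac89\sum_ls_l+\frac19\sum_l|\sigma_l|^2\le Ls_0+\frac49\dim W+O(\delta D).
$$
By equations A.9 and A.15, the left side is at least $t+\frac49\dim W+D/9-O(\sqrt\delta D)$. For sufficiently small $\delta$, we conclude that $t\le Ls_0\le3nb^2/4$. ∎

**Proof of Theorem 3, Part 3.** Write $n=4k$ and $t=r/2\le k$. By Horn's theorem, there is a $t$-dimensional subspace $Y\subset\mathbb R^k$ whose projection has constant diagonal $t/k$. Let $E$ consist of the vectors
$$
w=\tfrac12\,(y+x+x',\ y-x-x',\ -y+x-x',\ -y-x+x'),\qquad x,x'\in\mathbb R^k,\quad y\in Y.
$$
Then $E\perp\mathbf 1$, $\dim E=2k+t=n-c$, and $|w|^2=|x|^2+|x'|^2+|y|^2$. Expanding the cubes gives
$$
\Big|\sum_jw_j^3\Big|=3\Big|\sum_{l=1}^kx_lx_l'y_l\Big|\le3\sqrt{t/k}\,|x||x'||y|\le\sqrt{\frac t{3k}}\,|w|^3.
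$$
Equality holds when $x=x'=e_1$ and $y$ is the normalized projection of $e_1$ onto $Y$. Hence $b(E)^2=t/(3k)=2r/(3n)$. ∎
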